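# A SHORT PROOF OF THE REN–SEN THEOREM ON STATISTICAL FUNCTIONAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Ren and Sen showed that the remainder in the Hadamard expansion of a functional of a weighted residual empirical process is negligible, uniformly over bounded shifts. We give a short proof, for scalar nonnegative normalized regression constants whose maximum tends to zero and i.i.d. errors with a positive, uniformly continuous density. Grouping constants of nearly equal size removes the shift parameter path by path, and Doob's inequality controls what is left.

AMS Subject Classifications: 62G30, 62G20, 62F35

Key words and phrases: asymptotic linearity, Doob's inequality, Hadamard differentiability, statistical functional process, weighted empirical process.

## 1. INTRODUCTION

Many estimators are obtained by applying a functional to an empirical distribution function (d.f.), and since von Mises [10] they have been studied by linearizing that functional. After the probability integral transformation, the estimator is $\tau(U_n)$, where $\tau$ is a functional on $D[0,1]$ and $U_n$ is the empirical d.f. of a uniform sample. With $U(t)=t$, the linearization reads

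$$\tau(U_n)=\tau(U)+\tau'_U(U_n-U)+\mathrm{Rem}(U_n-U). \tag{1.1}$$

Reeds [4] showed that Hadamard differentiability makes the last term $o_P(n^{-1/2})$; see also Fernholz [1].

Regression calls for a uniform version of this fact. Take the model $X_i=\beta c_i+Z_i$ with a scalar parameter and i.i.d. errors $Z_i$ having d.f. $F$, and let $c_{ni}$ be the constants $c_i$ rescaled to have unit sum of squares. The estimating function of an M-estimator, at a rescaled distance $u$ from $\beta$, is a linear functional of

$$S_n^*(t,u)=\sum_{i=1}^n c_{ni}\,I\big(Z_i\le F^{-1}(t)+uc_{ni}\big),\qquad t\in[0,1]. \tag{1.2}$$

Put $a_n=\sum_i c_{ni}$. Under conditions (A1), (A2) and (B) below, Ren and Sen [5, Theorem 3.1] proved that, for $\tau$ Hadamard differentiable at $U$ and every $K>0$,

$$\sup_{|u|\le K}\Big|a_n\,\mathrm{Rem}\Big(\frac{S_n^*(\cdot,u)}{a_n}-U\Big)\Big|\xrightarrow{P}0. \tag{1.3}$$

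Their proof passes through nine auxiliary results. These include a smoothing of $S_n^*$, a two-parameter chaining argument with sixth moments, and an application of Prohorov's theorem in $C([0,1]^2)$.

The shortest other route known to us combines the functional delta method [8, Section 3.9] with the asymptotic uniform linearity of weighted residual empirical processes, for which see Koul [2], [3, Chapter 2]. The work then lies in the linearity theorem. One proves tightness for independent, non-identically distributed observations by a fluctuation inequality, applies it to the shifted sample for each fixed $u$, and extends the result from a finite net of values of $u$ by monotonicity. Alternatively, one invokes entropy bounds for the shifted indicators, which rest on chaining; see van der Vaart and Wellner [8, Section 2.11], [9].

Our proof partitions the observations rather than the range of $u$. If the constants in a block agree up to a factor $1+\eta$, the observations in it are shifted by almost the same amount, whatever $u$ may be. The contribution of that block is therefore trapped between two values of its own *unshifted* empirical process. This gives the pathwise inequality (4.6), whose right side does not involve $u$. The only probability estimate left concerns i.i.d. uniform variables, and it follows from Doob's inequality. No chaining, smoothing, net in $u$ or weak convergence theorem is used.

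The block argument is the contribution of this note; we know of no earlier use of it for this problem. The other ingredients are standard. Monotone bracketing is used in [3], [5] and [9], the martingale in Lemma 4.1 is classical (see Shorack and Wellner [7]), and the closing subsequence argument is a variant of those in [1] and [5, Lemma 4.8]. The proof needs only $\max_i c_{ni}\to0$ where [5] assumes $\max_i c_{ni}=O(n^{-1/2})$. Koul's theory also yields this relaxation, so we do not claim it as new.

Section 2 fixes the notation and assumptions, Section 3 states the results, and Section 4 proves the main theorem.

## 2. PRELIMINARY NOTIONS

The space $D[0,1]$ of right continuous functions with left limits carries the supremum norm $\|\cdot\|$, under which it is complete. For a function $h$ on an interval, write

$$\omega(h,\delta)=\sup\{|h(t)-h(s)|:\ |t-s|\le\delta\}.$$

Let $S_n^*$ be given by (1.2), with $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$, and set

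$$a_n=\sum_{i=1}^n c_{ni},\qquad m_n=\max_{1\le i\le n}|c_{ni}|.$$

The assumptions of [5] are:

(A1) $c_{ni}\ge0$.

(A2) $\sum_i c_{ni}^2=1$ and $\limsup_n nm_n^2<\infty$.

(B) $F$ has a density $f$ that is positive and continuous on $R$ and has limits at $\pm\infty$.

In place of (A2) we use only its consequence

(A2′) $\sum_i c_{ni}^2=1$ and $m_n\to0$.

Under (A1) and (A2′) we have $a_nm_n\ge1$, so $a_n\to\infty$. Under (B) the limits of $f$ must be zero. Hence $f$ is bounded and uniformly continuous, and $g=f\circ F^{-1}$ is continuous on $[0,1]$ with $g(0)=g(1)=0$. Moreover, $F$ is strictly increasing and the variables $Y_i=F(Z_i)$ are i.i.d. uniform on $(0,1)$. For $J\subset\{1,\dots,n\}$, define the unshifted process

$$V_J(t)=\sum_{i\in J}c_{ni}\,[I(Y_i\le t)-t],\qquad t\in[0,1], \tag{2.1}$$

and write $V_n$ when $J=\{1,\dots,n\}$.

**DEFINITION.** A functional $\tau:D[0,1]\to R$ is *Hadamard differentiable* at $U$ if there is a continuous linear functional $\tau'_U$ such that $\mathrm{Rem}(H)=\tau(U+H)-\tau(U)-\tau'_U(H)$ satisfies

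$$\lim_{s\to0}\ \sup_{H\in\Gamma}\Big|\frac{\mathrm{Rem}(sH)}{s}\Big|=0\qquad\text{for every compact }\Gamma\subset D[0,1]. \tag{2.2}$$

Throughout, $\xrightarrow{P}$ denotes convergence in outer probability $P^*$. For measurable quantities this is ordinary convergence in probability.

We shall quote *Doob's inequality* [6, Chapter II, Theorem 1.7]: a right continuous martingale $M$ on $[0,h]$ satisfies

$$E\sup_{0\le t\le h}M(t)^4\le(4/3)^4\,E\,M(h)^4. \tag{2.3}$$

## 3. MAIN RESULTS

**THEOREM 3.1.** Let $\tau:D[0,1]\to R$ be Hadamard differentiable at $U$, and let (A1), (A2′) and (B) hold. Then for every $K>0$, as $n\to\infty$,

$$\Delta_n=\sup_{|u|\le K}\Big|a_n\,\mathrm{Rem}\Big(\frac{S_n^*(\cdot,u)}{a_n}-U\Big)\Big|\xrightarrow{P}0. \tag{3.1}$$

Equivalently, by the linearity of $\tau'_U$,

$$\sup_{|u|\le K}\Big|a_n\Big[\tau\Big(\frac{S_n^*(\cdot,u)}{a_n}\Big)-\tau(U)\Big]-\tau'_U\big(S_n^*(\cdot,u)-a_nU\big)\Big|\xrightarrow{P}0. \tag{3.2}$$

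Since (A2) implies (A2′), this contains Theorem 3.1 of [5]. Section 4 is devoted to its proof.

Constants of both signs are handled exactly as in [5]. Put $c_{ni}^\pm=\max(\pm c_{ni},0)$, $a_n^\pm=\sum_i c_{ni}^\pm$, $d_n^\pm=(\sum_i(c_{ni}^\pm)^2)^{1/2}$, and

$$S_n^{*\pm}(t,u)=\sum_{i=1}^n c_{ni}^\pm\, I\big(Z_i\le F^{-1}(t)\pm uc_{ni}^\pm\big).$$

The next statement contains Theorem 3.2 and Corollary 3.3 of [5].

**THEOREM 3.2.** Let $\tau$ be Hadamard differentiable at $U$, and let (A2′) and (B) hold. Suppose, for both signs, that $d_n^\pm>0$ for large $n$ and $\max_i c_{ni}^\pm/d_n^\pm\to0$. Then for every $K>0$,

$$\sup_{|u|\le K}\Big|a_n^+\tau\Big(\frac{S_n^{*+}(\cdot,u)}{a_n^+}\Big)-a_n^-\tau\Big(\frac{S_n^{*-}(\cdot,u)}{a_n^-}\Big)-a_n\tau(U)-\tau'_U\big(S_n^*(\cdot,u)-a_nU\big)\Big|\xrightarrow{P}0. \tag{3.3}$$

*Proof.* The constants $c_{ni}^\pm/d_n^\pm$ satisfy (A1) and (A2′). Their process (1.2), evaluated at the shift $\pm ud_n^\pm\in[-K,K]$, is $S_n^{*\pm}(\cdot,u)/d_n^\pm$. Apply (3.2) for each sign, multiply by $d_n^\pm\le1$, and subtract, using $S_n^*=S_n^{*+}-S_n^{*-}$ and $a_n=a_n^+-a_n^-$. □

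## 4. PROOF OF THEOREM 3.1

Assume (A1), (A2′) and (B), fix $K>0$, and write $c_i$ for $c_{ni}$. We begin with a bound on the oscillation of the unshifted process.

**LEMMA 4.1.** If $c_i\le b$ for all $i\in J$, then for $0<\delta\le1/2$,

$$E\,\omega(V_J,\delta)^4\le 8^4(6\delta+b^2). \tag{4.1}$$

*Proof.* Let $N=\lfloor1/\delta\rfloor$ and $h=1/N$, so that $\delta\le h\le\min(2\delta,1/2)$. The summands $I(Y_i\le h)-h$ are independent and centered, with second and fourth moments at most $h$. Therefore

$$E\,V_J(h)^4\le3h^2\Big(\sum_{i\in J}c_i^2\Big)^2+h\sum_{i\in J}c_i^4\le3h^2+b^2h.$$

Let $\mathcal F_s$ be generated by the indicators $I(Y_i\le r)$, $r\le s$, $i\le n$. For $s\le t<1$ we have $P(Y_i>t\mid\mathcal F_s)=I(Y_i>s)(1-t)/(1-s)$. Hence

$$\frac{V_J(t)}{1-t}=\sum_{i\in J}c_i\Big[1-\frac{I(Y_i>t)}{1-t}\Big]$$

is a martingale on $[0,h]$. Put $A_j=\sup_{0\le s\le h}|V_J(jh+s)-V_J(jh)|$ for $0\le j<N$. By (2.3) and $1-h\ge1/2$,

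$$E\,A_0^4\le(8/3)^4(3h^2+b^2h).$$

Every $A_j$ has the law of $A_0$, because the variables $Y_i-jh$ taken modulo 1 are again i.i.d. uniform. Two points at distance at most $\delta$ lie in the same or in adjacent cells $[jh,(j+1)h]$, so $\omega(V_J,\delta)\le3\max_jA_j$. Thus

$$E\,\omega(V_J,\delta)^4\le3^4N\,E\,A_0^4\le8^4(3h+b^2)\le8^4(6\delta+b^2).\qquad\square$$

The next result is the linearity property mentioned in Section 1, proved by the block argument.

**PROPOSITION 4.2.** As $n\to\infty$,

$$\rho_n=\sup_{|u|\le K}\big\|S_n^*(\cdot,u)-a_nU-V_n-ug\big\|\xrightarrow{P}0. \tag{4.2}$$

*Proof.* Let $L=K\sup f$, fix $\eta>0$, and define

$$b_k=m_n(1+\eta)^{-k},\qquad J_k=\{i:\ b_{k+1}<c_i\le b_k\},\qquad k=0,1,\dots$$

These blocks partition the indices with $c_i>0$. The other indices contribute nothing.

The function inside the norm in (4.2) vanishes at $t=0$ and $t=1$. Take $0<t<1$ and $|u|\le K$, and put $t_i=F(F^{-1}(t)+uc_i)$. Then

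$$S_n^*(t,u)-a_nt=\sum_i c_i[I(Y_i\le t_i)-t_i]+\sum_i c_i(t_i-t). \tag{4.3}$$

By the mean value theorem and $\sum_i c_i^2=1$, the last sum differs from $ug(t)$ by at most $K\omega(f,Km_n)$.

To treat the first sum, take a nonempty block $J_k$, and let $t^-$ and $t^+$ be the smallest and largest of the $t_i$ with $i\in J_k$. Since $c\mapsto F(F^{-1}(t)+uc)$ is $L$-Lipschitz,

$$|t^\pm-t|\le Lb_k,\qquad t^+-t^-\le L(b_k-b_{k+1})=L\eta b_{k+1}\le L\eta c_i\quad(i\in J_k). \tag{4.4}$$

Consequently, for $i\in J_k$,

$$I(Y_i\le t^-)-t^--L\eta c_i\ \le\ I(Y_i\le t_i)-t_i\ \le\ I(Y_i\le t^+)-t^++L\eta c_i.$$

Multiply by $c_i$ and sum over $J_k$. The two outer sums are $V_{J_k}(t^\pm)\pm L\eta\sum_{i\in J_k}c_i^2$, so the first inequality in (4.4) gives

$$\Big|\sum_{i\in J_k}c_i[I(Y_i\le t_i)-t_i]-V_{J_k}(t)\Big|\le\omega(V_{J_k},Lb_k)+L\eta\sum_{i\in J_k}c_i^2. \tag{4.5}$$

The right side depends on neither $t$ nor $u$. Summing over $k$ and returning to (4.3), we obtain, at every sample point,

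$$\rho_n\le L\eta+K\omega(f,Km_n)+\sum_{k\ge0}\omega(V_{J_k},Lb_k). \tag{4.6}$$

Once $Lm_n\le1/2$, Lemma 4.1, Jensen's inequality and $b_k\le1$ show that the series has expectation at most

$$8\sum_{k\ge0}(6Lb_k+b_k^2)^{1/4}\le\frac{8(6L+1)^{1/4}}{1-(1+\eta)^{-1/4}}\;m_n^{1/4}\longrightarrow0.$$

Also $\omega(f,Km_n)\to0$ by uniform continuity. Hence $P^*(\rho_n>2L\eta)\to0$ for every $\eta>0$. □

**Proof of Theorem 3.1.** Suppose that (3.1) fails. Then there is $\epsilon>0$ such that $P^*(\Delta_n>\epsilon)>\epsilon$ for infinitely many $n$. By Lemma 4.1 with $b=m_n$ and Markov's inequality, we can choose $\delta_j\in(0,1/2]$ with

$$\limsup_{n\to\infty}P\big(\omega(V_n,\delta_j)>1/j\big)\le2^{-j-1}\epsilon,\qquad j\ge1.$$

Combined with Proposition 4.2, this shows that for each fixed $k$ and all large $n$, the conditions

$$\rho_n\le1/k,\qquad\omega(V_n,\delta_j)\le1/j\quad(j=1,\dots,k) \tag{4.7}$$

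hold outside a set of outer probability less than $\epsilon$. For infinitely many $n$, that set cannot contain $\{\Delta_n>\epsilon\}$.

We may therefore choose $n_1<n_2<\cdots$ and, for each $k$, one sample point at which both (4.7) and $\Delta_n>\epsilon$ hold with $n=n_k$. At that point there is $u_k\in[-K,K]$ for which $h_k=S_{n_k}^*(\cdot,u_k)-a_{n_k}U$ satisfies

$$\big|a_{n_k}\mathrm{Rem}(h_k/a_{n_k})\big|>\epsilon. \tag{4.8}$$

Let $v_k$ be the path of $V_{n_k}$ at the same point. Then $h_k$ and $v_k$ are nonrandom elements of $D[0,1]$ with

$$\|h_k-v_k-u_kg\|\le1/k,\qquad v_k(0)=0,\qquad\omega(v_k,\delta_j)\le1/j\quad(k\ge j).$$

Now argue as for the Arzelà–Ascoli theorem. Taking $j=1$ gives $\|v_k\|\le1+1/\delta_1$. Pass to a subsequence along which $u_k$ converges and $v_k(q)$ converges for every rational $q\in[0,1]$. Comparing each $t$ with a point of a finite $\delta_j$-net of rationals yields $\limsup_{k,l}\|v_k-v_l\|\le2/j$ for every $j$. Along the subsequence, then, $v_k$ converges in $D[0,1]$, and hence so does $h_k$.

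These $h_k$ together with their limit form a compact set $\Gamma$. Since $1/a_{n_k}\to0$, (4.8) contradicts (2.2) for this $\Gamma$. □

**Remark (1).** No measurability of $\tau$ was needed. Whenever $\Delta_n$ is measurable, (3.1) holds in ordinary probability. The same is true of the supremum over rational $u$ considered in [5, Remark (3)], which is bounded by $\Delta_n$.

**Remark (2).** The limit $v$ of the $v_k$ satisfies $\omega(v,\delta_j)\le1/j$ for all $j$, so the limit of the $h_k$ is continuous. Theorem 3.1 therefore remains true if (2.2) is weakened to the following condition: $\mathrm{Rem}(s_kh_k)/s_k\to0$ whenever $0<s_k\to0$ and $h_k\in D[0,1]$ converges uniformly to a continuous function.
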